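\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\tet}{\theta}
\newcommand{\gam}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\ome}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vn}{V_n}
\newcommand{\VD}{V_D}
\newcommand{\Vdn}{V_{D,n}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\sqrtn}{\sqrt{n}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
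\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}

\begin{document}

\title{Optimal Dividend Problem with Reinsurance:\\ The Error of the Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diffusion approximation of the optimal dividend problem for a Cram\'er--Lundberg insurer that may buy reinsurance dynamically from a given family of treaties, priced by the expected-value principle. Claims have finite variance, and $n$ denotes the scaling factor. For non-cheap reinsurance and an arbitrary family, we bound the error from above and from below by one explicit function determined by the family. The two bounds differ only by constant factors, in front of this function and in its argument, and by an additive term of Berry--Esseen type. In this setting, the uniform error is $\mO(n^{-1/2})$, the rate that Cohen and Young found without reinsurance, if and only if the stationary overshoots of the treaties are stochastically dominated by a single integrable random variable. For layer treaties, this criterion is exactly the light-tail hypothesis of Cohen and Young. For these treaties we find the slower rates, with their constants, for Pareto, lognormal, and heavy-tailed Weibull claims, and we show that the strategy taken from the diffusion loses the same amount. For cheap proportional reinsurance, the uniform error is asymptotic to a constant times $n^{-\gam/2}$, with an explicit $\gam<1$, provided the claims have a moment of order $2+\gam$.

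\medskip

{\bf Keywords}: Optimal dividends, dynamic reinsurance, Cram\'er--Lundberg model, diffusion approximation, rate of convergence, overshoot, heavy tails.

\medskip

{\bf AMS 2020 Subject Classification:} Primary: 91G05, 93E20. Secondary: 45J05, 60F17.

\medskip

{\bf JEL Classification:} G22, C61.
\end{abstract}

\section{Introduction}

Explicit solutions of the optimal dividend problem with reinsurance are known mainly for diffusion models; see H{\o}jgaard and Taksar \cite{HT1999}, Asmussen, H{\o}jgaard, and Taksar \cite{AHT2000}, and Schmidli \cite{S2008}. For the Cram\'er--Lundberg (CL) model, which the diffusion is meant to approximate, Azcue and Muler \cite{AM2005} characterize the value function, but one can rarely write it down. This paper measures the error that one commits by solving the first problem in place of the second.

We first recall what is known. Let $\Vn$ be the value function of the CL model with scaling factor $n$, and let $\VD$ be that of the diffusion. B\"auerle \cite{B2004} proves $\Vn\to\VD$, without a rate, for proportional reinsurance and bounded dividend rates. Cohen and Young \cite{CY2021} allow unrestricted dividends. They prove that $\Vn-\VD=\mO(n^{-1/2})$ uniformly and that the optimal barrier of the diffusion is $\mO(n^{-1/2})$-optimal. However, they leave out reinsurance, and they assume that the claim size $Y$ satisfies
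\begin{equation}\label{eq:CY}
\sup_{d\ge0}\E\big(e^{a(Y-d)}\,\big|\,Y>d\big)<\infty\quad\text{for some }a>0.
\end{equation}
They point out that Pareto and lognormal claims are excluded, and they leave the rate in more general settings open. Reinsurance has been treated for other objectives: Liang, Liang, and Young \cite{LLY2020} prove convergence of the minimum probability of ruin, and Azcue, Liang, Muler, and Young \cite{ALMY2023} give the rate $\mO(n^{-1/2})$ for the probability of drawdown under a further hypothesis. We are not aware of an earlier rate for the dividend problem with reinsurance.

We show that, with reinsurance, the rate depends on which treaties are for sale and can be much slower than $n^{-1/2}$. Assume only that $\E(Y^2)<\infty$. Let $\mR$ be any family of retained losses $R=R(Y)$ that includes the option of buying no reinsurance, and define
\begin{equation}\label{eq:Lambda}
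\Lambda(s)=\int_0^\infty t\,\sup_{R\in\mR}\frac{\big(\E(R-t)^+-s\big)^+}{\E\big(R\,(R\wedge t)\big)}\,dt,
\qquad
\ell_n=\E\Big(Y^2\Big(1\wedge\frac{Y}{\sqrtn}\Big)\Big).
\end{equation}
The quantity $\ell_n$ is the Berry--Esseen bound for summands with finite variance (Feller \cite{F1968}). It tends to $0$, and it is $\mO(n^{-1/2})$ if $\E(Y^3)<\infty$. Suppose that reinsurance is non-cheap, that is, the reinsurer's loading exceeds the insurer's. Our main result, Theorem \ref{thm:main}, gives a constant $C$ such that, for each $x>0$ and all large $n$,
\begin{equation}\label{eq:intro}
\frac{1}{C\sqrtn}\,\Lambda\Big(\frac{C}{\sqrtn}\Big)-C\ell_n\;\le\;\Vn(x)-\VD(x)\;\le\;\frac{C}{\sqrtn}\,\Lambda\Big(\frac{1}{C\sqrtn}\Big)+C\ell_n .
\end{equation}
The same bounds hold for the loss from using the diffusion's strategy in the CL model. Theorem \ref{thm:iff} shows that the uniform error is $\mO(n^{-1/2})$ if and only if
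\begin{equation}\label{eq:crit}
\int_0^\infty\sup_{R\in\mR}\frac{\E\big[((R-t)^+)^2\big]}{\E(R^2)}\,dt<\infty.
\end{equation}
For proportional and excess-of-loss treaties, \eqref{eq:crit} says that $\E(Y^3)<\infty$. If the insurer can buy limited layers, then \eqref{eq:crit} is equivalent to \eqref{eq:CY}, so the hypothesis of Cohen and Young becomes necessary. For layers and regular heavy tails, Theorem \ref{thm:layer} gives the leading term of the error. For example, its order is $n^{-(\alpha-2)/(2\alpha-2)}$ for Pareto claims of index $\alpha>2$.

Cheap reinsurance behaves differently, and there we treat only proportional treaties. Theorem \ref{thm:cheap} shows that the uniform error is asymptotic to a positive constant times $n^{-\gam/2}$, with $\gam\in(0,1)$ given in \eqref{eq:gam}, whenever $\E(Y^{2+\gam})<\infty$.

The source of the error is limited liability, because the insurer never pays the deficit at ruin. For an uncontrolled process, the deficit is bounded by inequalities such as Lorden's \cite{L1970}, and it produces the correction term of Siegmund \cite{S1979}. An insurer that chooses its treaty can enlarge the deficit deliberately. A one-period form of this incentive underlies the optimality of truncated stop-loss contracts; see Gajek and Zagrodny \cite{GZ2004} and Kaluszka \cite{K2005}. Our upper bounds use the comparison method of Cohen and Young \cite{CY2020,CY2021}, with a concave boundary corrector in place of a constant. The lower bound in \eqref{eq:intro} needs a different argument. We test the dynamic programming inequality for $\Vn$ at each length scale, with the treaty that is best for that scale, and we show that the gains from different scales add up.

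Section \ref{sec:back} contains the model and the comparison results. Section \ref{sec:asymp} treats non-cheap reinsurance, and Section \ref{sec:cheap} treats cheap proportional reinsurance. The corrector is constructed in Appendix \ref{app:A}.

\section{Classical risk model and comparison results}\label{sec:back}

\subsection{Scaled Cram\'er--Lundberg model with dividends and reinsurance}

Throughout the paper, $Y$ is a positive random variable with $\E(Y^2)<\infty$, and $\la>0$, $\del>0$, and $\eta\ge\tet>0$ are constants. A {\it treaty} is a Borel function $R$ with $0\le R(y)\le y$, the part of a claim $y$ that the insurer retains. We also write $R$ for the random variable $R(Y)$. We fix a family $\mR$ of treaties that contains the identity. When we take the supremum of a ratio over $\mR$, we omit treaties with $\E R=0$.

For $n\ge1$, put $\eps=1/\sqrtn$. As in \cite{B2004,CY2021}, claims $\eps Y_i$ arrive at the times $T_i$ of a Poisson process with intensity $n\la$, in which the $Y_i$ are independent copies of $Y$, independent of the arrivals. Under the treaty $R$, the insurer pays $\eps R(Y_i)$. The insurer and the reinsurer use the expected-value principle with loadings $\tet\eps$ and $\eta\eps$, respectively. The net premium rate is therefore
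\[
c_n(R)=\la\sqrtn\,\E R+m(R),\qquad m(R)=\la\eta\,\E R-\kappa,\qquad \kappa=\la(\eta-\tet)\E Y .
\]
Note that $-\kappa\le m(R)\le\la\tet\E Y$. Reinsurance is {\it non-cheap} if $\kappa>0$ and {\it cheap} if $\kappa=0$.

A strategy consists of a predictable choice of treaty $R_t\in\mR$, jointly measurable with the claim size, and an adapted, right-continuous, non-decreasing dividend process $D$ with $D_{0-}=0$. A lump sum is paid after any claim that arrives at the same time, and it cannot exceed the surplus then available. The surplus, the time of ruin, and the value function are
\begin{gather*}
X_t=x+\int_0^tc_n(R_s)\,ds-\eps\sum_{T_i\le t}R_{T_i}(Y_i)-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\},\\
\Vn(x)=\sup\E\int_{[0,\tau]}e^{-\del t}\,dD_t .
\end{gather*}

We write $\|\cdot\|$ for the supremum norm on $\R^+=[0,\infty)$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on $\la,\del,\tet,\eta,\mR$, and the law of $Y$, but not on $n$, the surplus, or the individual treaty. For $\ell_n$ in \eqref{eq:Lambda}, we have $\ell_n\to0$, $\eps\le C\ell_n$, and $\ell_n\le\eps\E(Y^3)$. Finally, set
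\[
\pi_R(t)=\E(R-t)^+,\qquad \pi(t)=\E(Y-t)^+,\qquad Q_R(t)=\E\big(R\,(R\wedge t)\big).
\]

\subsection{Comparison results}

Functions on $\R^+$ are extended by zero to the negative half-line, unless we say otherwise. Define
\[
\mA^Ru(x)=\E\big[Ru'(x)+u(x-R)-u(x)\big],\qquad
\mL_n^Ru=n\la\,\mA^{\eps R}u+m(R)u'-\del u .
\]
Thus, $\mL_n^R$ is the discounted generator of the surplus under $R$, killed at ruin. If $u(x)=\eps h(x/\eps)$ and $z=x/\eps$, then
\begin{equation}\label{eq:zoom}
\mL_n^Ru(x)=\la\sqrtn\,\mA^Rh(z)+m(R)h'(z)-\del\eps h(z).
\end{equation}
Also, $\mA^R$ maps the function $z\mapsto z$ to $\pi_R$.

The first lemma is standard; compare Azcue and Muler \cite{AM2005} and Schmidli \cite{S2008}. We recall the argument to show that it requires nothing of $\mR$.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[$(i)$] $\Vn$ is locally Lipschitz, and $1\le\Vn'\le C\sqrtn\,\Vn$ almost everywhere. For each $R\in\mR$, $\mL_n^R\Vn\le0$ almost everywhere.
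\item[$(ii)$] Let $u\in\mC^1(\R^+)$ satisfy $u\ge0$, $u'\ge1$, and $\mL_n^Ru\le0$ for all $R$ in some $\mR'\subset\mR$. Then, $u$ dominates the payoff of every strategy that uses only treaties in $\mR'$.
\item[$(iii)$] If the conditions in $(ii)$ hold on $[0,\bar x]$ with $\mR'=\mR$, and if $u(\bar x)\ge\Vn(\bar x)$, then $\Vn\le u$ on $[0,\bar x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Vn(x)\le x+c_n(Y)/\del$. Let $y>x$. Paying a lump sum gives $\Vn(y)\ge\Vn(x)+y-x$. Waiting, without reinsurance, for the surplus to climb to $y$ gives $\Vn(x)\ge\Vn(y)e^{-(n\la+\del)(y-x)/c_n(Y)}$. The first assertion of $(i)$ follows. The dynamic programming principle
\begin{equation}\label{eq:DPP}
\Vn(x)=\sup\E\bigg[\int_{[0,T\wedge\tau]}e^{-\del t}\,dD_t+e^{-\del(T\wedge\tau)}\Vn(X_{T\wedge\tau})\bigg]
\end{equation}
holds for stopping times $T$ by the strong Markov property of the claims process. No measurable selection is needed, because $\Vn$ is continuous and the insurer can pay down to a point of a fine grid at time $T$. Use a fixed treaty and no dividends until the minimum of $t$ and $T_1$, and let $t\downarrow0$. This gives $\mL_n^R\Vn(x)\le0$ at every $x>0$ at which $\Vn$ is differentiable and the monotone function $\E\Vn(\cdot-\eps R)$ is continuous.

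Under the conditions of $(ii)$, the change-of-variables formula shows that
\[
\int_{[0,t\wedge\tau]}e^{-\del s}\,dD_s+e^{-\del(t\wedge\tau)}u(X_{t\wedge\tau})
\]
is a non-negative supermartingale with initial value at most $u(x)$, which proves $(ii)$. For $(iii)$, stop this process when $X$, which has no upward jumps, first reaches $\bar x$, and use \eqref{eq:DPP}.
\end{proof}

\begin{lemma}\label{lem:elem}
Let $u\ge0$ on $\R^+$.
\begin{enumerate}
\item[$(i)$] Let $g\ge0$. If $u$ is differentiable at $x$ and $y\mapsto u(y)+gy^2/2$ is concave on $[0,x]$, then
\[
\mA^Ru(x)\le u'(x)\pi_R(x)-u(0)\Pb(R>x)-\frac g2\,\E\big((R\wedge x)^2\big).
\]
\item[$(ii)$] Let $\sigma\ge0$, and let $u_\sigma(x)=u(x+\sigma)$ for $x\ge0$. Then, $\mA^Ru_\sigma(x)\le\mA^Ru(x+\sigma)$, and the same holds for $\mL_n^R$.
\item[$(iii)$] $\mL_n^R1\le-\del$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\le x$, the quantity $ru'(x)+u(x-r)-u(x)$ is at most $-gr^2/2$. For $r>x$, it equals its value at $r=x$ plus $(r-x)u'(x)-u(0)$. This proves $(i)$. Parts $(ii)$ and $(iii)$ hold because extension by zero replaces non-negative values by $0$.
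\end{proof}

\section{Asymptotic analysis: non-cheap reinsurance}\label{sec:asymp}

In this section, we assume $\kappa>0$.

\subsection{Diffusion approximation}\label{sec:diff}

Under the treaty $R$, the approximating diffusion has drift $m(R)$ and variance rate $\la\E(R^2)$. Its discounted generator is
\[
\mD^Ru=m(R)u'+\tfrac12\la\E(R^2)u''-\del u .
\]
The usual Riccati substitution $\zeta=u/u'$ solves the corresponding Hamilton--Jacobi--Bellman equation for any family. Specifically, define
\begin{equation}\label{eq:VD}
\begin{gathered}
\beta(\zeta)=\sup_{R\in\mR}\frac{2\,(m(R)-\del\zeta)^+}{\la\E(R^2)},\qquad
\zeta'(x)=1+\zeta(x)\beta(\zeta(x)),\quad\zeta(0)=0,\\
\VD(x)=\zeta(x)\exp\int_x^\infty\beta(\zeta(y))\,dy .
\end{gathered}
\end{equation}
Only treaties with $\E R\ge\kappa/(\la\eta)$ contribute to the supremum, so $\beta$ is bounded and Lipschitz on $\R^+$. It is non-increasing, and it vanishes exactly for $\zeta\ge\la\tet\E Y/\del$. Define $b_D$ by $\zeta(b_D)=\la\tet\E Y/\del$. Differentiation gives $\VD=\zeta\VD'$ and $\VD''=-\beta(\zeta)\VD'$. Hence, $\VD$ is concave, $\VD''$ is bounded and Lipschitz, and $\VD'\ge1$, with equality on $[b_D,\infty)$. Moreover,
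\[
\sup_{R\in\mR}\mD^R\VD\le0\ \text{ on }\R^+,\quad\text{with equality on }[0,b_D].
\]
By the standard verification argument, $\VD$ is the value function of the diffusion problem; our proofs use only the properties just listed. We write $p=\VD'(0)\ge1$.

A {\it diffusion strategy} for the $n$th model pays dividends at the barrier $b_D$ and uses a Borel feedback $x\mapsto R_x\in\mR$ such that $\mD^{R_x}\VD(x)\ge-\eps$ on $[0,b_D]$. A feedback that attains the supremum qualifies. The tolerance $\eps$ serves only to cover families for which the supremum is not attained; a step function then qualifies, because the functions $\mD^R\VD$ are equicontinuous. Since $m(R_x)\ge-\eps$, for large $n$ we have
\begin{equation}\label{eq:mu0}
\E R_x\ge\mu_0:=\frac{\kappa}{2\la\eta}
\end{equation}
and $c_n(R_x)\ge1$, so the controlled surplus is well defined. Let $\Vdn$ denote the payoff of a diffusion strategy. Our estimates hold uniformly over all such strategies.

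Extend $\VD$ to $\Vb\in\mC^2(\R)$ by setting $\Vb''(x)=\VD''(0)(1+x)^+$ for $x<0$. Then, $1\le\Vb'\le L$ for a constant $L$, and $Lx\le\Vb(x)\le0$ for $x\le0$. Because $\Vb''$ is bounded and Lipschitz, and $R\le Y$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\,c_n(R)\Vb'(x)+n\la\E\big[\Vb(x-\eps R)-\Vb(x)\big]-\del\Vb(x)-\mD^R\VD(x)\Big|\le C\ell_n
\end{equation}
for $x\ge0$. Replacing $\Vb$ by $0$ on the negative half-line, we obtain
\begin{equation}\label{eq:LVD}
\mL_n^R\VD(x)\le\mD^R\VD(x)+L\la\sqrtn\,\pi_R(\sqrtn\,x)+C\ell_n .
\end{equation}

Finally, for $s\ge0$ and $t>0$, define
\[
\Gamma_s(t)=\sup_{R\in\mR}\frac{(\pi_R(t)-s)^+}{Q_R(t)},\qquad\text{so that}\qquad\Lambda(s)=\int_0^\infty t\,\Gamma_s(t)\,dt .
\]
The function $\Gamma_s(t)$ is non-increasing in both variables, and $t\Gamma_s(t)\le1$. It vanishes for $t>d(s)$, in which $d(s)=\inf\{t\ge0:\pi(t)\le s\}$. Because $t\pi(t)\to0$ as $t\to\infty$,
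\begin{equation}\label{eq:Lbasic}
\Lambda(s)\le d(s),\qquad\Lambda(\E Y)=0,\qquad\lim_{s\downarrow0}s\Lambda(s)=0 .
\end{equation}

\subsection{Upper bound of $\Vn$ and the payoff of the diffusion strategy}

The term in \eqref{eq:LVD} that contains $\pi_R$ is of order $\sqrtn$ near $x=0$. The next lemma, proved in Appendix \ref{app:A}, supplies a corrector that absorbs this term for all treaties at once.

\begin{lemma}\label{lem:corr}
Fix $\mu\in(0,\kappa/(\la\eta)]$. There exists $C_\mu$ such that, for every $n\ge1$ and $s>0$, there is a concave, non-decreasing $f\in\mC^1(\R^+)$ with $0\le f\le C_\mu\big(\eps\Lambda(s)+\ell_n\big)$ and
\begin{equation}\label{eq:corr}
\mL_n^Rf(x)+\la\sqrtn\,\pi_R(\sqrtn\,x)\le2\la\sqrtn\,s\,\one_{\{\E R<\mu\}}
\end{equation}
for all $x\ge0$ and $R\in\mR$.
\end{lemma}

With this $f$, put $U_{\mu,s}=\VD+Lf+C\ell_n$. The function $U_{\mu,s}$ is concave and non-negative, and its slope is at least $1$. If $C$ is large enough, then \eqref{eq:LVD}, \eqref{eq:corr}, and Lemma \ref{lem:elem}$(iii)$ give
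\begin{equation}\label{eq:U}
\mL_n^RU_{\mu,s}\le\mD^R\VD+2L\la\sqrtn\,s\,\one_{\{\E R<\mu\}} .
\end{equation}

\begin{proposition}\label{prop:upper}
For all $n\ge1$ and $x\ge0$,
\[
\Vn(x)\le\VD(x)+C\eps\,\Lambda\Big(\frac{\kappa\eps}{4L\la}\Big)+C\ell_n .
\]
\end{proposition}

\begin{proof}
Take $\mu=\mu_0$ and $s=\kappa\eps/(4L\la)$. If $\E R<\mu_0$, then $\mD^R\VD\le m(R)\VD'\le-\kappa/2$. Thus, the right side of \eqref{eq:U} is non-positive for every $R\in\mR$, and Lemma \ref{lem:comp}$(ii)$ applies.
\end{proof}

\begin{proposition}\label{prop:diffstrat}
For all large $n$, $\|\Vdn-\VD\|\le C\ell_n$. In particular, $\Vn\ge\VD-C\ell_n$. Moreover, every strategy that uses only treaties with $\E R\ge\mu_0$ satisfies, from any initial surplus,
\begin{equation}\label{eq:deficit}
\E\big[e^{-\del\tau}|X_\tau|\,;\,\tau<\infty\big]\le C\ell_n .
\end{equation}
\end{proposition}

\begin{proof}
A diffusion strategy pays dividends only where $\Vb'=1$, and it keeps the surplus at or below $b_D$. Dynkin's formula and \eqref{eq:taylor} therefore give, for every stopping time $T\le\tau$,
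\begin{equation}\label{eq:dynkin}
\E\bigg[\int_{[0,T]}e^{-\del t}\,dD_t+e^{-\del T}\,\Vb(X_T)\one_{\{T<\infty\}}\bigg]\ge\VD(x)-C\ell_n .
\end{equation}
Since $\Vb(X_\tau)\le0$, the choice $T=\tau$ gives $\Vdn\ge\VD-C\ell_n$.

Next, take $\mu=\mu_0$ and $s=\E Y$ in Lemma \ref{lem:corr}, so that $f\le C\ell_n$. By \eqref{eq:mu0}, \eqref{eq:U}, and Lemma \ref{lem:comp}$(ii)$, we have $\Vdn\le U_{\mu,s}\le\VD+C\ell_n$. Finally, extend this $f$ by $f(x)=|x|$ for $x<0$. If only treaties with $\E R\ge\mu_0$ are used, then \eqref{eq:corr} and the monotonicity of $f$ on $\R^+$ show that $e^{-\del(t\wedge\tau)}f(X_{t\wedge\tau})$ is a non-negative supermartingale. Inequality \eqref{eq:deficit} follows.
\end{proof}

\subsection{Lower bound of $\Vn$}

We first show that, if $\Lambda$ is large, then $\Vn$ cannot stay close to a line through the origin.

\begin{proposition}\label{prop:lower}
There exist constants $K\ge1$ and $C$ such that, for all $n\ge1$ and $0<Z\le\sqrtn$,
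\[
\int_0^Zt\,\Gamma_{2K\eps}(t)\,dt\le C\sqrtn\max_{0\le x\le\eps Z}\big|\Vn(x)-px\big| .
\]
\end{proposition}

\begin{proof}
For $z\ge0$, let $W(z)=\Vn(\eps z)/\eps$ and $h(z)=W(z)-pz$. Let $H=\max_{[0,Z]}|h|$, which is positive because $\Vn(0)>0$. We must bound the integral by $CH$. Because $t\Gamma_{2K\eps}(t)\le1$, it suffices to consider the range $H\le t\le Z$. By Lemma \ref{lem:comp}$(i)$, \eqref{eq:zoom}, and $m(R)\ge-\kappa$, each $R\in\mR$ satisfies
\begin{equation}\label{eq:Wineq}
p\,\pi_R+\mA^Rh=\mA^RW\le\frac{\eps}{\la}\big(\kappa W'+\del\eps W\big)\quad\text{a.e.}
\end{equation}

First, we test \eqref{eq:Wineq} at the scale $t$. Fix a smooth probability density $\varphi$ with compact support in $(1/2,1)$, and let $\varphi_t(z)=t^{-1}\varphi(z/t)$. For $H\le t\le Z$, we have $W(t)\le(p+1)t$ and $\eps t\le1$. Hence, the integral of the right side of \eqref{eq:Wineq} against $\varphi_t$ is at most $K\eps$, with
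\[
K=1+(p+1)\big(\kappa\|\varphi\|+\del\big)/\la .
\]
On the left side, $p\int\varphi_t\pi_R\ge\pi_R(t)$, and
\[
\int\varphi_t\,\mA^Rh\,dz=\int_0^th(z)\,\E\big[\varphi_t(z+R)-\varphi_t(z)-R\varphi_t'(z)\big]\,dz .
\]
For every $r\ge0$,
\[
\big\|\varphi_t(\cdot+r)-\varphi_t-r\varphi_t'-\tfrac12r(r\wedge t)\varphi_t''\big\|_{L^1(\R)}\le C\,\frac{r(r\wedge t)^2}{t^3}.
\]
Indeed, this is Taylor's formula if $r\le t$, and each of the four terms has norm at most $Cr/t$ if $r>t$. Define $\Theta(t)=-\int h(tv)\varphi''(v)\,dv$. We have shown that
\begin{equation}\label{eq:test}
\pi_R(t)-K\eps\le\frac{Q_R(t)}{2t^2}\,\Theta(t)+\frac{CH}{t^3}\,\E\big(R\,(R\wedge t)^2\big),\qquad H\le t\le Z .
\end{equation}

Second, we estimate the last term. We have $|\Theta|\le CH$ and $\E(R(R\wedge t)^2)\le tQ_R(t)$. Thus, \eqref{eq:test} and $t\Gamma_{K\eps}(t)\le1$ give the preliminary bound
\begin{equation}\label{eq:prelim}
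t\,\Gamma_{K\eps}(t)\le C\min(1,H/t),\qquad0<t\le Z .
\end{equation}
Now, suppose $H\le t\le Z$ and $\pi_R(t)>2K\eps$. For $v\le t$,
\[
\pi_R(v)\le2\big(\pi_R(v)-K\eps\big)\le2Q_R(t)\,\Gamma_{K\eps}(v).
\]
Also, $r(r\wedge t)^2\le6\int_0^tv(r-v)^+dv$ for $r\ge0$. Hence, by \eqref{eq:prelim},
\[
\E\big(R\,(R\wedge t)^2\big)\le6\int_0^tv\,\pi_R(v)\,dv\le C\,Q_R(t)\,H\Big(1+\ln\frac tH\Big).
\]
Let $t^*=\min(Z,d(2K\eps))$. On $(t^*,Z]$, $\Gamma_{2K\eps}$ vanishes, so we may assume $t^*>H$. For $t<t^*$, the set of treaties with $\pi_R(t)>2K\eps$ contains the identity. Divide \eqref{eq:test} by $Q_R(t)$ and take the supremum over this non-empty set to obtain
\begin{equation}\label{eq:scale}
t\,\Gamma_{2K\eps}(t)\le\frac{\Theta(t)}{2t}+\frac{CH^2}{t^2}\Big(1+\ln\frac tH\Big),\qquad H\le t<t^* .
\end{equation}

Third, we sum over the scales. The integral of the last term of \eqref{eq:scale} over $[H,\infty)$ is at most $CH$. The term containing $\Theta$ does not depend on the treaty, and it telescopes. Indeed, because $\int\varphi''=0$,
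\[
\int_H^{t^*}\frac{\Theta(t)}{t}\,dt=-\int_{1/2}^1\varphi''(v)\bigg(\int_{Hv}^{t^*v}\frac{h(z)}{z}\,dz-\int_H^{t^*}\frac{h(z)}{z}\,dz\bigg)dv,
\]
and the difference in parentheses is at most $2H\ln2$ in absolute value. Integrating \eqref{eq:scale} completes the proof.
\end{proof}

The next lemma transfers a gain at one surplus level to all higher levels.

\begin{lemma}\label{lem:prop}
For all large $n$, the following holds. If $x_1\ge0$ and $\sigma>0$ satisfy $x_1+\sigma\le b_D$ and $\Vn(x_1)\ge\VD(x_1+\sigma)$, then, for all $\iota\in(0,1)$ and $x\ge x_1$,
\[
\Vn(x)\ge\VD\big(x+(1-\iota)\sigma\big)-\frac{C\ell_n}{\iota},
\]
in which $C$ does not depend on $x_1$, $\sigma$, or $\iota$.
\end{lemma}

\begin{proof}
Let $\sigma'=(1-\iota)\sigma$ and $x_2=x_1+\iota\sigma$. For $y\in[x_1,x_2]$, monotonicity gives $\Vn(y)\ge\VD(x_1+\sigma)\ge\VD(y+\sigma')$, which proves the claim on that interval. For $y<x_1$, including negative $y$, Proposition \ref{prop:diffstrat} gives
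\[
\Vn(y)\ge\Vb(y)-C\ell_n\ge\Vb(y+\sigma')-L\sigma-C\ell_n,
\]
and $\sigma\le(x_2-y)/\iota$. Hence,
\begin{equation}\label{eq:below}
\Vn(y)\ge\Vb(y+\sigma')-\frac L\iota\,(x_2-y)-C\ell_n,\qquad y\le x_2 .
\end{equation}
Starting from $x>x_2$, control $X$ so that $X+\sigma'$ follows a diffusion strategy until $T=\inf\{t:X_t<x_2\}$. Because $x_2+\sigma'\le b_D$, the process $X-x_2$ is a controlled surplus with time of ruin $T$, and \eqref{eq:deficit} applies to it. Combining \eqref{eq:DPP}, \eqref{eq:below}, and \eqref{eq:dynkin}, we obtain
\[
\Vn(x)\ge\VD(x+\sigma')-C\ell_n-\frac L\iota\,\E\big[e^{-\del T}(x_2-X_T)\,;\,T<\infty\big]\ge\VD(x+\sigma')-\frac{C\ell_n}{\iota}.\qedhere
\]
\end{proof}

\subsection{The order of the error and $\mO(n^{-1/2})$-optimality}

We now combine the bounds to prove the main theorem.

\begin{thm}\label{thm:main}
Assume $\E(Y^2)<\infty$ and $\eta>\tet$, and let $\mR$ be any family of treaties that contains the identity. There exist $C$ and $N$ such that, for all $n\ge N$,
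\begin{align}
-C\ell_n\le\Vn(x)-\VD(x)&\le\frac{C}{\sqrtn}\,\Lambda\Big(\frac1{C\sqrtn}\Big)+C\ell_n,&&x\ge0,\label{eq:main1}\\
\Vn(x)-\VD(x)&\ge\frac{1}{C\sqrtn}\,\Lambda\Big(\frac C{\sqrtn}\Big)-C\ell_n,&&x\ge\sqrt{\ell_n}.\label{eq:main2}
\end{align}
The same inequalities hold with $\Vdn$ in place of $\VD$.
\end{thm}

\begin{proof}
Because $\Lambda$ is non-increasing, \eqref{eq:main1} follows from Propositions \ref{prop:upper} and \ref{prop:diffstrat}. By \eqref{eq:Lbasic}, it implies $\|\Vn-\VD\|\to0$.

For \eqref{eq:main2}, let $n$ be so large that $\ell_n\le1$, and take $Z=\sqrt{n\ell_n}$ in Proposition \ref{prop:lower}. Since
\[
\ell_n\ge\E\big[Y^2(1\wedge\eps Y)\,;\,Y>Z\big]\ge\eps Z^2\pi(Z),
\]
we have $\pi(Z)\le\eps$. Thus, $\Gamma_{2K\eps}$ vanishes beyond $Z$. Let $\Delta>0$ be the maximum of $\Vn-\VD$ on $[0,\sqrt{\ell_n}\,]$, attained at $x_1$. On that interval, $|\VD(x)-px|\le Cx^2\le C\ell_n$ and $\Vn-\VD\ge-C\ell_n$. The proposition therefore gives
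\[
\eps\Lambda(2K\eps)\le C(\Delta+\ell_n).
\]
Let $\sigma=\Delta/p$. Then, $\Vn(x_1)\ge\VD(x_1+\sigma)$, and $x_1+\sigma\le b_D$ for large $n$. Lemma \ref{lem:prop} with $\iota=1/2$, together with $\VD'\ge1$, yields $\Vn(x)\ge\VD(x)+\Delta/(2p)-C\ell_n$ for all $x\ge x_1$. This proves \eqref{eq:main2}. The last assertion follows from Proposition \ref{prop:diffstrat}.
\end{proof}

For a treaty with $\E R>0$, let $\xi_R$ be a random variable with
\[
\Pb(\xi_R>t)=\frac{\E\big[((R-t)^+)^2\big]}{\E(R^2)},\qquad\text{so that}\qquad\E\xi_R=\frac{\E(R^3)}{3\E(R^2)}.
\]
This is the {\it stationary overshoot} of $R$: the limit law, for large initial surplus, of the deficit at ruin of an insurer that holds $R$ forever and has no loading. Condition \eqref{eq:crit} says that one integrable random variable stochastically dominates every $\xi_R$.

\begin{thm}\label{thm:iff}
Under the assumptions of Theorem {\rm\ref{thm:main}}, the following are equivalent:
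\begin{enumerate}
\item[$(a)$] $\|\Vn-\VD\|=\mO(n^{-1/2})$.
\item[$(b)$] $\liminf_{n\to\infty}\sqrtn\,\|\Vn-\VD\|<\infty$.
\item[$(c)$] $\Lambda(0)<\infty$.
\item[$(d)$] $\int_0^\infty\sup_{R\in\mR}\Pb(\xi_R>t)\,dt<\infty$.
\end{enumerate}
If they hold, then $\E(Y^3)<\infty$ and $\|\Vn-\Vdn\|=\mO(n^{-1/2})$. If they fail and $\E(Y^3)<\infty$, then $\sqrtn\,\big(\Vn(x)-\Vdn(x)\big)\to\infty$ for every $x>0$.
\end{thm}

\begin{proof}
Let $F(t)=\sup_R\Pb(\xi_R>t)$. Because $\E[((R-t)^+)^2]=2\int_t^\infty\pi_R$ and $Q_R\le\E(R^2)$, we have $F(t)\le2\int_t^\infty\Gamma_0$. Hence, $\int_0^\infty F\le2\Lambda(0)$. Conversely, for $r\ge t$, both $2t(r-t)$ and $r(r-t)$ are at most $(r-t/2)^2$. It follows that
\[
2t\pi_R(t)\le F(t/2)\,\E(R^2),\qquad Q_R(t)\ge\big(1-F(t/2)\big)\E(R^2).
\]
Therefore, $t\Gamma_0(t)\le\frac32F(t/2)$ if $F(t/2)\le2/3$. The same bound holds otherwise, because $t\Gamma_0(t)\le1$. Thus, $\Lambda(0)\le3\int_0^\infty F$, and $(c)$ and $(d)$ are equivalent.

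If $(d)$ holds, then $\E\xi_Y<\infty$, so $\E(Y^3)<\infty$ and $\ell_n=\mO(n^{-1/2})$. Theorem \ref{thm:main} then gives $(a)$ and the bound for $\Vn-\Vdn$. Clearly, $(a)$ implies $(b)$. Proposition \ref{prop:lower} with $Z=n^{1/4}$ gives
\[
\int_0^{n^{1/4}}t\,\Gamma_{2K\eps}(t)\,dt\le C\big(\sqrtn\,\|\Vn-\VD\|+1\big).
\]
The left side increases to $\Lambda(0)$, so $(b)$ implies $(c)$. The last assertion follows from \eqref{eq:main2} with $\Vdn$, because $\Lambda(s)\uparrow\Lambda(0)$ as $s\downarrow0$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:comp}$(i)$, $\Vn(0)\ge1/(C\sqrtn)$, so the uniform error is never of smaller order than $n^{-1/2}$. Thus, if $\E(Y^3)<\infty$ and $\Lambda(s)=\mO(\Lambda(2s))$ as $s\downarrow0$, then the exact order of $\|\Vn-\VD\|$ is $n^{-1/2}\Lambda(n^{-1/2})$. If $\E(Y^3)=\infty$, then \eqref{eq:main2} is informative only when its first term dominates $\ell_n$.
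\end{remark}

\begin{remark}
One cannot move the supremum in $(d)$ outside the integral. In other words, the uniform Lyapunov condition $\sup_R\E(R^3)/\E(R^2)<\infty$ does not give the rate $n^{-1/2}$. Let $Y$ be exponential. For $j\ge1$ and small $p_j>0$, there is a treaty $R_j$ that equals $1$ with probability $p_j$, equals $2^j$ with probability $8^{-j}p_j$, and vanishes otherwise. Then, $\E(R_j^3)\le2\E(R_j^2)$, but $\Pb(\xi_{R_j}>2^{j-1})\ge2^{-j-3}$. Hence, $(d)$ fails for the family consisting of the $R_j$ and the identity.
\end{remark}

\subsection{Standard families of treaties}

Call $\mR$ a {\it layer family} if it contains $y\mapsto(y-d)^+$ for every $d\ge0$ and if, for each $R\in\mR$, both $R(y)$ and $y-R(y)$ are non-decreasing. One example is the family of limited excess-of-loss treaties $R(y)=y-\min\{(y-M)^+,d\}$, with $M,d\ge0$. Another is the family of all treaties with the two monotonicity properties, which is the usual no-moral-hazard class. For $0\le s<\E Y$, define
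\[
\ome(s)=\sup_{d\ge0:\ \Pb(Y>d)>0}\frac{\pi(d)-s}{\Pb(Y>d)} .
\]
In particular, $\ome(0)$ is the supremum of the mean excess function $e(d)=\E(Y-d\,|\,Y>d)$.

\begin{proposition}\label{prop:fam}
Let the assumptions of Theorem {\rm\ref{thm:main}} hold, and let $0\le s<\E Y/2$.
\begin{enumerate}
\item[$(i)$] If every treaty has the form $q(y\wedge M)$, with $0\le q\le1$ and $0<M\le\infty$, then $\|\Vn-\VD\|=\mO(n^{-1/2})$ if and only if $\E(Y^3)<\infty$.
\item[$(ii)$] If $\mR$ is a layer family, then $\ome(2s)/8\le\Lambda(s)\le2\ome(s)$, and $\|\Vn-\VD\|=\mO(n^{-1/2})$ if and only if \eqref{eq:CY} holds.
\item[$(iii)$] If $\mR$ contains $y\one_{\{y>d\}}$ for every $d\ge0$, then $d(2s)/8\le\Lambda(s)\le d(s)$, and $\|\Vn-\VD\|=\mO(n^{-1/2})$ if and only if $Y$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ The variable $\xi_{qR}$ has the law of $q\xi_R$. Also,
\[
\Pb(\xi_{Y\wedge M}>t)=\int_0^M(v-t)^+\Pb(Y>v)\,dv\bigg/\int_0^Mv\,\Pb(Y>v)\,dv
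\]
is non-decreasing in $M$, because $(v-t)^+/v$ is non-decreasing in $v$. Hence, the integral in Theorem \ref{thm:iff}$(d)$ equals $\E\xi_Y$.

For the lower bounds in $(ii)$ and $(iii)$, let $R\in\mR$ satisfy $\E R>2s$. From $Q_R(t)\le t\E R$ and $\pi_R(t)\ge\E R-t\Pb(R>0)$, we obtain $t\Gamma_s(t)\ge\frac12-t/\E(R\,|\,R>0)$. Therefore, $\Lambda(s)\ge\E(R\,|\,R>0)/8$. Apply this to $R=(Y-d)^+$ and to $R=Y\one_{\{Y>d\}}$, respectively, with $\pi(d)>2s$. Part $(iii)$ now follows from \eqref{eq:Lbasic} and Theorem \ref{thm:iff}.

$(ii)$ Let $R\in\mR$ and $\Pb(R>t)>0$. With $d=\sup\{y:R(y)\le t\}$, we have $\{R>t\}=\{Y>d\}$ and $(R-t)^+\le(Y-d)^+$. Thus, if $\ome=\ome(s)$ is finite,
\begin{equation}\label{eq:layer}
\pi_R(t)-s\le\ome\,\Pb(R>t),\qquad t\ge0 .
\end{equation}
Because $\pi_R'(t)=-\Pb(R>t)$ almost everywhere, $(\pi_R(t)-s)e^{t/\ome}$ is non-increasing. Hence,
\[
Q_R(t)\ge\int_0^t\pi_R(v)\,dv\ge\big(\pi_R(t)-s\big)\,\ome\,\big(e^{t/\ome}-1\big),
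\]
and $\Lambda(s)\le\ome\int_0^\infty v(e^v-1)^{-1}dv\le2\ome$.

It remains to check that \eqref{eq:CY} is equivalent to $\ome(0)<\infty$. Condition \eqref{eq:CY} clearly bounds $e(d)$. Conversely, if $\ome(0)<\infty$, then $\pi(d+v)\le\ome(0)\Pb(Y>d)e^{-v/\ome(0)}$ by the preceding paragraph. The identity
\[
\E\big[e^{a(Y-d)}\,;\,Y>d\big]=\Pb(Y>d)+a\pi(d)+a^2\int_0^\infty e^{av}\pi(d+v)\,dv
\]
then gives \eqref{eq:CY} for $a<1/\ome(0)$.
\end{proof}

For layer families and regular heavy tails, we can also identify the constant.

\begin{thm}\label{thm:layer}
Assume $\E(Y^2)<\infty$ and $\eta>\tet$, let $\mR$ be a layer family, and define
\[
\rho_n=\frac1{\sqrtn}\;\ome\Big(\frac{\kappa}{\la\sqrtn}\Big).
\]
If $\ome$ is regularly varying at $0$ and $\ell_n=o(\rho_n)$, then
\[
\big\|\Vn-\VD-\rho_n\VD'\big\|=o(\rho_n)\qquad\text{and}\qquad\big\|\Vn-\Vdn-\rho_n\VD'\big\|=o(\rho_n).
\]
\end{thm}

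\begin{proof}
By Proposition \ref{prop:fam}$(ii)$ and \eqref{eq:Lbasic}, $\rho_n\to0$. In view of Proposition \ref{prop:diffstrat} and the boundedness of $\VD''$, it suffices to show $\|\Vn-\VD(\cdot+\rho_n)\|=o(\rho_n)$.

For the upper bound, fix $\iota\in(0,1)$, and set
\[
\mu=\frac{\iota\kappa}{\la\eta},\qquad s=\frac{(1-\iota)\kappa\eps}{\la},\qquad\sigma=\eps\,\ome(s),\qquad u(x)=U_{\mu,\E Y}(x+\sigma)\quad(x\ge0).
\]
If $\E R\ge\mu$, then $\mL_n^Ru\le0$ by \eqref{eq:U} and Lemma \ref{lem:elem}$(ii)$. Because $U_{\mu,\E Y}$ is concave and non-negative, $u(0)\ge\sigma u'(0)\ge\sigma u'(x)$. Hence, if $\E R<\mu$, then Lemma \ref{lem:elem}$(i)$ and \eqref{eq:layer} give, with $z=x/\eps$,
\[
\mL_n^Ru(x)\le u'(x)\Big\{m(R)+\la\sqrtn\,\big(\pi_R(z)-\ome(s)\Pb(R>z)\big)\Big\}\le u'(x)\big\{m(R)+(1-\iota)\kappa\big\}\le0 .
\]
Thus, $\Vn\le u\le\VD(\cdot+\sigma)+C_\iota\ell_n$, for a constant $C_\iota$ that depends on $\iota$. Let $n\to\infty$ and then $\iota\downarrow0$. Regular variation gives $\Vn\le\VD(\cdot+\rho_n)+o(\rho_n)$.

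For the lower bound, define $\sigma_n$ by $\VD(\sigma_n)=\Vn(0)$. By the upper bound, $\sigma_n=\mO(\rho_n)$. Lemma \ref{lem:prop}, with $x_1=0$ and $\iota=\sqrt{\ell_n/\rho_n}$, gives
\begin{equation}\label{eq:sigman}
\Vn\ge\VD(\cdot+\sigma_n)-o(\rho_n)\quad\text{on }\R^+ .
\end{equation}
It remains to show $\liminf\sigma_n/\rho_n\ge1$. Apply \eqref{eq:Wineq} to $R=(Y-d)^+$. Since $W\ge0$ and $W'\ge1$,
\[
\Big(\pi(d)-\frac\eps\la\big(\kappa+\del\Vn(\eps z)\big)\Big)W'(z)\le\Pb(Y>d)\,W(z)\quad\text{a.e.}
\]
Fix $v>0$. On $[0,v\rho_n]$, we have $\Vn=o(1)$. Optimizing over $d$ therefore gives $\Vn'\le(1+o(1))\Vn/\rho_n$ almost everywhere on that interval. Hence, $\Vn(v\rho_n)\le\VD(\sigma_n)e^{v+o(1)}$. Compare this with \eqref{eq:sigman} at $x=v\rho_n$, and divide by $p\rho_n$. Every limit point $r$ of $\sigma_n/\rho_n$ satisfies $v+r\le re^v$. Letting $v\downarrow0$ gives $r\ge1$.
\end{proof}

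\begin{example}
Let $\mR$ be a layer family. For Pareto claims, with $\Pb(Y>y)=(1+y)^{-\alpha}$ and $\alpha>2$, direct maximization gives $\ome(s)=\alpha^{-1}(\alpha(\alpha-1)s)^{-1/(\alpha-1)}$ for small $s$. Also, $\ell_n=\mO(\eps^a)$ for every $a<\min(1,\alpha-2)$. Theorem \ref{thm:layer} applies with
\[
\rho_n=\alpha^{-1}\big(\alpha(\eta-\tet)\big)^{-1/(\alpha-1)}\,n^{-(\alpha-2)/(2\alpha-2)} .
\]

For Weibull claims, with $\Pb(Y>y)=e^{-y^\alpha}$ and $0<\alpha<1$, we have $e(d)\sim d^{1-\alpha}/\alpha$ and $d(s)\sim(\ln(1/s))^{1/\alpha}$. For lognormal claims, with $\ln Y$ centered and of variance $\nu^2$, we have $e(d)\sim\nu^2d/\ln d$ and $\ln d(s)=\nu\sqrt{2\ln(1/s)}+\nu^2+o(1)$. In both cases, $e(d(s))$ varies slowly at $0$ and tends to infinity. For every $k>1$ and small $s$,
\[
(1-1/k)\,e(d(ks))\le\ome(s)\le\sup_{d\le d(s)}e(d),
\]
so $\ome(s)\sim e(d(s))$. Theorem \ref{thm:layer} applies with, respectively,
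\[
\rho_n\sim\frac{(\frac12\ln n)^{1/\alpha-1}}{\alpha\sqrtn}\qquad\text{and}\qquad\rho_n\sim\frac{\nu\,e^{\nu^2+\nu\sqrt{\ln n}}}{\sqrt{n\ln n}} .
\]
Together with Theorem \ref{thm:main} and Proposition \ref{prop:fam}, these computations give the following exact orders of $\sqrtn\,\|\Vn-\VD\|$. The entries for Pareto claims in the last two rows hold for all $\alpha>2$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
Treaties & Exponential & Weibull, $\alpha<1$ & Lognormal & Pareto, $\alpha>3$\\ \hline
Proportional or excess-of-loss & $1$ & $1$ & $1$ & $1$\\
Layer family & $1$ & $(\ln n)^{1/\alpha-1}$ & $e^{\nu\sqrt{\ln n}}/\sqrt{\ln n}$ & $n^{1/(2\alpha-2)}$\\
All treaties & $\ln n$ & $(\ln n)^{1/\alpha}$ & $e^{\nu\sqrt{\ln n}}$ & $n^{1/(2\alpha-2)}$
\end{tabular}
\end{center}
\end{example}

\section{Asymptotic analysis: cheap proportional reinsurance}\label{sec:cheap}

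\subsection{Diffusion approximation and bounds of $\Vn$}

In this section, $\eta=\tet$, and $\mR$ consists of the treaties $R(y)=qy$ with $0\le q\le1$. We write $\mL_n^q$ and $\mD^q$ for the corresponding operators. Define
\begin{equation}\label{eq:gam}
\gam=\frac{2\del\E(Y^2)}{2\del\E(Y^2)+\la\tet^2(\E Y)^2}\in(0,1),\qquad x_D=\frac{\gam\la\tet\E Y}{2\del}.
\end{equation}
Now, $\zeta\beta(\zeta)=1/\gam-1$ for $0<\zeta\le x_D/\gam$, so \eqref{eq:VD} still makes sense. It gives the value function of H{\o}jgaard and Taksar \cite{HT1999}. We have $x_D<b_D$ and, for a constant $A>0$,
\begin{equation}\label{eq:power}
\VD(x)=Ax^\gam,\qquad\mD^q\VD(x)=-\del\VD(x)\Big(\frac{qx_D}{x}-1\Big)^2,\qquad0<x\le x_D .
\end{equation}
The function $\VD''=-\beta(\zeta)\VD'$ is non-decreasing on $(0,\infty)$ and Lipschitz away from $0$. The optimal retention is $q_D(x)=\min(1,x/x_D)$. Let $\Vdn$ be the payoff in the $n$th model of this retention with the barrier $b_D$.

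\begin{proposition}\label{prop:cheap}
There exist $C$ and $K$ such that, for all $n\ge1$ and $x\ge0$,
\[
|\Vdn(x)-\VD(x)|\le C\ell_n,\qquad\VD(x)-C\ell_n\le\Vn(x)\le\VD(x+K\eps)+C\ell_n .
\]
\end{proposition}

\begin{proof}
For $0<x\le b_D$, $q=q_D(x)$, and $r\ge0$,
\[
\big|\VD(x-qr)-\VD(x)+qr\VD'(x)-\tfrac12q^2r^2\VD''(x)\big|\le Cr^2(1\wedge r).
\]
For $x\le x_D$, this follows from $\VD(x-qr)=\VD(x)((1-r/x_D)^+)^\gam$. For $x>x_D$, it is Taylor's formula if $r\le x_D/2$, and each term is at most $Cr^2$ otherwise. Hence, $|\mL_n^{q_D(x)}\VD(x)|\le C\ell_n$ on $(0,b_D]$. The state $0$ is absorbing under $q_D$, and $\VD$ vanishes on $(-\infty,0]$. Dynkin's formula gives the first estimate and, with it, the lower bound of $\Vn$.

Next, let $y\ge K\eps$ and $0<q\le1$, and put $t=y/(\eps q)\ge K$. By Lemma \ref{lem:elem}$(i)$,
\begin{align}
n\la\,\mA^{\eps qY}\VD(y)&\le\la q^2\Big(\frac{\VD'(y)}{y}\,t\pi(t)+\frac12\VD''(y)\,\E\big((Y\wedge t)^2\big)\Big),\quad\text{so}\notag\\
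\mL_n^q\VD(y)&\le\mD^q\VD(y)+\la q^2\Big(\frac{\VD'(y)}{y}+|\VD''(y)|\Big)\E\big[Y^2\,;\,Y>t\big].\label{eq:cheapL}
\end{align}
If $y\ge x_D$, then $t\ge x_D/\eps$, and the right side of \eqref{eq:cheapL} is at most $C\ell_n$. If $y<x_D$, put $v=qx_D/y$. By \eqref{eq:power}, that side is at most
\[
\VD(y)\Big\{-\del(v-1)^2+Cv^2\,\E\big[Y^2\,;\,Y>t\big]\Big\},
\]
with $C$ independent of $K$. For $v\le2$, we have $t\ge x_D/(2\eps)$, so this expression is at most $C\ell_n$. For $v>2$, it is negative, provided we choose $K$ with $C\,\E[Y^2;Y>K]<\del/4$. The case $q=0$ is trivial. By Lemma \ref{lem:elem}$(ii)$ and $(iii)$, the function $\VD(\cdot+K\eps)+C\ell_n$ satisfies the conditions of Lemma \ref{lem:comp}$(ii)$ for a suitable $C$.
\end{proof}

\subsection{Approximating $\Vn$ to order $o(n^{-\gam/2})$}

Let $\mS$ be the set of continuous functions $w$ on $\R^+$ such that $w(z)\ge z^\gam$, $w^{1/\gam}$ is concave, and $\mA^{qY}w\le0$ almost everywhere for each $q\in(0,1]$. As the proof below shows, the second condition comes from retentions of order $n^{-1/2}$, and the third from retentions of order $1$.

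\begin{thm}\label{thm:cheap}
Consider cheap proportional reinsurance, and assume $\E(Y^{2+\gam})<\infty$. Then, $\mS$ has a least element $w_*$, and, uniformly in $x\ge0$,
\begin{equation}\label{eq:cheap}
\Vn(x)=\VD(x)+An^{-\gam/2}\Big(w_*(\sqrtn\,x)-(\sqrtn\,x)^\gam\Big)+o\big(n^{-\gam/2}\big).
\end{equation}
Consequently,
\[
\lim_{n\to\infty}n^{\gam/2}\|\Vn-\VD\|=\lim_{n\to\infty}n^{\gam/2}\|\Vn-\Vdn\|=A\sup_{z\ge0}\big(w_*(z)-z^\gam\big)\in(0,\infty).
\]
Moreover, $w_*(z)\ge(z+\gam\E Y)^\gam$. Equality holds if $e(d)\le\E Y$ for all $d$, and the limit then equals $A(\gam\E Y)^\gam$.
\end{thm}

\begin{proof}
By dominated convergence, $\ell_n=o(\eps^\gam)$. Let $W_n(z)=\Vn(\eps z)/(A\eps^\gam)$. By Proposition \ref{prop:cheap}, on bounded sets,
\begin{equation}\label{eq:Wn}
z^\gam-o(1)\le W_n(z)\le(z+K)^\gam+o(1).
\end{equation}
By Lemma \ref{lem:comp}$(i)$, $0\le W_n'\le CW_n$. Thus, the sequence $W_n$ is relatively compact for locally uniform convergence. For $v\ge0$, define
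\begin{align*}
\mB_n^vw&=n\la\,\mA^{\eps vY}w+\la\tet\E Y\,v\,w'-\del w,\\
\mB^vw&=\tfrac12\la\E(Y^2)\,v^2w''+\la\tet\E Y\,v\,w'-\del w .
\end{align*}
For $v\le\sqrtn$, $\mB_n^v$ is the operator $\mL_n^{\eps v}$ written in the variable $z=x/\eps$. In particular, $\mB_n^vW_n\le0$ almost everywhere.

Let $w$ be positive, non-decreasing, and locally Lipschitz on $(0,\infty)$. We claim that
\begin{equation}\label{eq:equiv}
w^{1/\gam}\text{ is concave}\iff\mB^vw\le0\text{ in the sense of distributions for all }v>0 .
\end{equation}
Either side implies that $w$ is concave; on the right, divide by $v^2$ and let $v\to\infty$. For concave $w$, the singular part of $w''$ is non-positive, so only the absolutely continuous part matters. By maximizing over $v$ and using \eqref{eq:gam}, we see that both sides are then equivalent to $ww''+(1/\gam-1)(w')^2\le0$ almost everywhere.

First, we show that every limit point $\hat w$ of $W_n$ belongs to $\mS$. It is non-decreasing and locally Lipschitz, and $\hat w(z)\ge z^\gam$. For fixed $q$, the choice $v=q\sqrtn$ gives $\mA^{qY}W_n\le\del W_n/(n\la)$. Passing to the limit in the sense of distributions, we obtain $\mA^{qY}\hat w\le0$ almost everywhere. For fixed $v$ and a test function $\phi$ on $(0,\infty)$,
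\[
n\,\E\big[\phi(z+\eps vY)-\phi(z)-\eps vY\phi'(z)\big]\to\tfrac12v^2\E(Y^2)\phi''(z)
\]
boundedly, and the left side vanishes to the right of the support of $\phi$. Hence, $\mB^v\hat w\le0$ in the sense of distributions, and \eqref{eq:equiv} gives $\hat w\in\mS$.

Second, we show $\hat w\le w$ for every $w\in\mS$. Such a $w$ is concave and non-decreasing. Fix $\iota>0$ and $Z>0$, and let $\varphi$ be a smooth probability density with compact support in $(1/2,1)$. For $z\ge0$, define
\[
w_\iota(z)=\int w(z+\iota r)\varphi(r)\,dr,\qquad g(z)=(z+K')^{\gam/2},\qquad U=w_\iota+\iota g,
\]
in which $K'\ge1$ is so large that $t\pi(t)-\frac14\E((Y\wedge t)^2)\le-\frac18\E(Y^2)$ for $t\ge K'$. The function $w_\iota$ is smooth on $\R^+$. By Lemma \ref{lem:elem}$(ii)$ and \eqref{eq:equiv}, it satisfies $\mA^{qY}w_\iota\le0$ and $\mB^vw_\iota\le0$ everywhere. For $g$, Lemma \ref{lem:elem} with $t=(z+K')/q$, and maximization over $v$, give, respectively,
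\[
\mA^{qY}g(z)\le-\frac{q^2g'(z)\E(Y^2)}{8(z+K')},\qquad\mB^vg\le\del\Big(\frac{1-\gam}{2-\gam}-1\Big)g\le-\frac\del2 .
\]
The first inequality shows that, on $[0,Z]$ and for $v\le\sqrtn$, $\mB_n^vU\le-a_1v^2+a_2v$, with $a_1,a_2>0$ independent of $n$ and $v$. Hence, $\mB_n^vU\le0$ for $a_2/a_1\le v\le\sqrtn$. Because $U(0)>0$, we can extend $U$ to a non-negative function on $(-\infty,Z]$ with three bounded derivatives, and using this extension only increases $\mB_n^vU$. Taylor's formula then gives, uniformly for $v\le a_2/a_1$ and $z\in[0,Z]$,
\[
\mB_n^vU\le\mB^vU+o(1)\le-\iota\del/2+o(1).
\]
Thus, for large $n$, $\mB_n^vU\le0$ on $[0,Z]$ for all $v\le\sqrtn$.

Let $u(x)=(1+K/Z)^\gam A\eps^\gam U(x/\eps)$. For large $n$, we have $u'\ge1$ on $[0,\eps Z]$, because $\gam<1$ and $U'\ge\iota g'(Z)>0$. Also, $u(\eps Z)\ge\Vn(\eps Z)$ for large $n$, by \eqref{eq:Wn} and $U(Z)>Z^\gam$. Lemma \ref{lem:comp}$(iii)$ gives $\hat w\le(1+K/Z)^\gam U$ on $[0,Z]$. Let $Z\to\infty$ and $\iota\downarrow0$ to obtain $\hat w\le w$.

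We have shown that $\mS$ has a least element $w_*$ and that $W_n\to w_*$ locally uniformly. This proves \eqref{eq:cheap} on $[0,\eps Z]$ for each fixed $Z$. For $x\ge\eps Z$ and large $n$, Proposition \ref{prop:cheap}, \eqref{eq:Wn}, and concavity bound both $|\Vn(x)-\VD(x)|$ and the correction term in \eqref{eq:cheap} by
\[
A\eps^\gam\big((Z+K)^\gam-Z^\gam\big)+C\ell_n .
\]
Since $(Z+K)^\gam-Z^\gam\to0$ as $Z\to\infty$, \eqref{eq:cheap} holds uniformly. The two limits follow, because $\|\Vdn-\VD\|=o(\eps^\gam)$.

Finally, let $k=w_*^{1/\gam}$. Because $k$ is concave and $k(z)\ge z$, we have $k'\ge1$. From $\mA^Yw_*\le0$, we obtain $w_*'\,\E Y\le w_*$, that is, $k\ge\gam k'\,\E Y$ almost everywhere. Hence, $k(0)\ge\gam\E Y$ and $k(z)\ge z+\gam\E Y$. Conversely, suppose $e(d)\le\E Y$ for all $d$, and let $w(z)=(z+\gam\E Y)^\gam$. Then, $\pi_{qY}(z)\le\E Y\,\Pb(qY>z)$ and $w'(z)\E Y\le w(0)$. By Lemma \ref{lem:elem}$(i)$, $w\in\mS$, so $w=w_*$.
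\end{proof}

\begin{remark}
The slow rate in Theorem \ref{thm:cheap} is due to small surplus. At a fixed $x>0$, Proposition \ref{prop:cheap} gives an error of $\mO(\ell_n)$. In Theorem \ref{thm:layer}, on the other hand, the slow rate holds at every surplus level.
\end{remark}

\begin{example}
Take the parameters used in \cite{AM2005,CY2021}: $Y$ has density $ye^{-y}$, $\la=10$, $\tet=0.07$, and $\del=0.10$. Here, $e(d)=(2+d)/(1+d)\le\E Y$ and $\gam\approx0.860$. With cheap proportional reinsurance, $\|\Vn-\VD\|\sim A(2\gam)^\gam n^{-\gam/2}$, and $\gam/2\approx0.430$. With non-cheap reinsurance, the uniform error is of exact order $n^{-1/2}$ for proportional, excess-of-loss, or layer treaties, and of exact order $n^{-1/2}\ln n$ if all treaties are available.
\end{example}

\appendix

\section{Construction of the corrector}\label{app:A}

Here we prove Lemma \ref{lem:corr}. Constants may depend on $\mu$ but not on $s$.

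Let $b=\min(1,\mu/2)$ and $a=b\mu/2$. Because $r\le b+r(r\wedge1)/b$ for $r\ge0$, we have $Q_R(1)\ge a$ whenever $\E R\ge\mu$. Define
\[
G(t)=\Gamma_s(t)+\frac{\pi(t)}{a}\,\one_{\{t\le\sqrtn\}},\qquad I=\int_0^\infty t\,G(t)\,dt,\qquad\psi(y)=8\int_0^\infty(y\wedge t)\,G(t)\,dt .
\]
The function $G$ is non-increasing. Since $\int_0^{\sqrtn}t\pi(t)\,dt\le\E\big(Y^2(Y\wedge\sqrtn)\big)=\ell_n/\eps$,
\begin{equation}\label{eq:I}
\eps I\le\eps\Lambda(s)+\ell_n/a .
\end{equation}
The function $\psi$ is concave, with $\psi(0)=0$, $\psi\le8I$, and $\psi'(y)=8\int_y^\infty G$. Let $z_0=8I+1$. For $y\ge z_0$,
\[
\psi'(y)+4yG(y)\le\frac8y\int_y^\infty tG(t)\,dt+\frac8y\int_0^ytG(t)\,dt\le1 .
\]
Apply Lemma \ref{lem:elem}$(i)$ with $g=8G(y)$, and use the identity $\E((R\wedge y)^2)=Q_R(y)-y\pi_R(y)$. For $y\ge z_0$, we obtain
\[
\mA^R\psi(y)+\pi_R(y)\le\big(1+\psi'(y)+4yG(y)\big)\pi_R(y)-4G(y)Q_R(y)\le2\pi_R(y)-4G(y)Q_R(y).
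\]

Define $h(z)=z_0+\psi(z+z_0)$ and $f_0(x)=\eps h(x/\eps)$ on $\R^+$. The function $z+h(z)$ is the shift by $z_0$ of the non-negative function $y+\psi(y)$. Hence, with $z=x/\eps$ and $y=z+z_0$, Lemma \ref{lem:elem}$(ii)$ gives $\mA^Rh(z)+\pi_R(z)\le\mA^R\psi(y)+\pi_R(y)$. By \eqref{eq:zoom},
\begin{equation}\label{eq:f0}
\mL_n^Rf_0(x)+\la\sqrtn\,\pi_R(z)\le\la\sqrtn\,\big(2\pi_R(y)-4G(y)Q_R(y)\big)+m(R)\psi'(y).
\end{equation}

If $\E R<\mu$, then $m(R)\le0$ and $\pi_R(y)\le s+G(y)Q_R(y)$. The right side of \eqref{eq:f0} is therefore at most $2\la\sqrtn\,s$.

If $\E R\ge\mu$, then $Q_R(y)\ge a$, because $y\ge1$. Also, $\pi(\sqrtn)\le\eps\ell_n$. Thus,
\[
\pi_R(y)\le\pi(y)\le G(y)Q_R(y)+\eps\ell_n,
\]
and the first term on the right side of \eqref{eq:f0} is at most $2\la\ell_n-2a\la\sqrtn\,G(y)$. For the second term, let $k=a/(4\tet\E Y)$, and split the integral $\int_y^\infty G$ at $y+k\sqrtn$. This gives
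\[
m(R)\psi'(y)\le8\la\tet\E Y\Big(k\sqrtn\,G(y)+\frac{\eps I}{k}\Big)\le2a\la\sqrtn\,G(y)+C\eps I .
\]
Hence, the right side of \eqref{eq:f0} is at most $C(\ell_n+\eps I)$ in this case.

With this $C$, set $f=f_0+C(\ell_n+\eps I)/\del$. By Lemma \ref{lem:elem}$(iii)$, $f$ satisfies \eqref{eq:corr}. It is concave, non-decreasing, and continuously differentiable. Finally, $0\le f_0\le\eps(16I+1)$, so \eqref{eq:I} and $\eps\le C\ell_n$ give the required bound of $f$. \qed

\end{document}
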